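\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Eo}{\overline{\mathcal{E}}_0}
\allowdisplaybreaks[4]

\begin{document}
\title{A Short Proof of Almost Global Leader-follower Attitude
Synchronization on $\SO$ over Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Li, Feng and Tayebi on the almost global synchronization of rigid bodies to a time-varying reference attitude. As in their analysis, the leader and the followers form a tree, and the bounded reference velocity comes from a known linear model. Two signs in the torque and the list of undesired equilibria are corrected. After a rotation of the velocity errors, the closed loop is a single damped mechanical system. One inequality then gives convergence when applied to a solution, and shows that the undesired equilibria attract a set of measure zero when applied to the difference of two solutions. No invariant manifold theorem is used. The proof holds for all positive gains. It also covers the torque without gyroscopic compensation, whose almost global stability was left open.
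\end{abstract}

\section{Introduction}

In leader-follower attitude synchronization, a network of rigid bodies has to follow a reference attitude that only some of them receive. The topology of $\SO$ rules out global asymptotic stabilization by continuous time-invariant feedback \cite{Bhat}, so the usual goal is almost global asymptotic stability\footnote{Here this means that the equilibrium is stable and that, for each initial time, the initial states it does not attract form a null set, \emph{i.e.}, a set of Lebesgue measure zero in every chart.}.

For time-invariant damped mechanical systems, this property follows from energy decay and the stable manifold theorem \cite{Kod}. Li, Feng and Tayebi took that route for a constant reference in \cite{LFTconf}. In \cite{LFT}, which is the work closest to ours, they designed a distributed observer and a tracking torque for a time-varying reference. The proof of their main result \cite[Theorem 1]{LFT} uses three lemmas on graph matrices, a list of trace estimates, a lower bound on one gain, two rounds of Barbalat's lemma with second derivatives, an eigenvalue analysis, and the stable manifold theorem. The last two steps are applied only to the tracking errors, whose dynamics are autonomous. They do not reach the equilibria at which every body tracks its estimate but some estimate is wrong. At these points the relevant linearization is time-varying.

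General saddle-avoidance results do not apply directly either. They concern small disturbances of a time-invariant system \cite{AP}, autonomous cascades \cite{WKK}, or sequences of maps whose linear parts share an invariant splitting \cite{MB}. The time-varying term in the present problem need not be small, decay, or preserve a fixed splitting.

We prove the theorem using, besides basic facts on differential equations, only the inverse function theorem, Fubini's theorem and one application of Barbalat's lemma. The paper makes two contributions.
\begin{enumerate}
\item We prove all three statements of \cite[Theorem 1]{LFT}, for all positive gains and all undesired equilibria, from one inequality used twice. The augmented graph is a tree, as the error state of \cite{LFT} requires. Remarks \ref{retree}--\ref{remixed} explain this hypothesis and two corrections to the printed formulas.
\item Under the same hypotheses, the proof applies when the torque leaves the gyroscopic term uncancelled. This answers a question raised in \cite[Section VIII]{LFT}.
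\end{enumerate}

The ingredients are classical. The energy and the trace potential are as in \cite{Kod,LFT}. Adding a small cross term to the energy is Chetaev's device, see \cite{BKMR}. Following a quadratic form along the difference of two orbits is the method of two-point Lyapunov functions and cone conditions \cite{Lew,Zgl}. Pulling a local null set back by the flow is standard, see \cite{MB}. What shortens the argument here is the use of the gradient of the potential as the position coordinate, which makes the global and the local estimates the same computation.

Sections \ref{secpre} and \ref{secprob} set up the notation and the problem. Section \ref{seclem} states two lemmas, Section \ref{secmain} presents the scheme and the theorem, and Section \ref{seccon} concludes. The whole proof is in Appendices \ref{appA}--\ref{appC}.

\section{Preliminaries}\label{secpre}

\subsection{Notation}
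We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\otimes$ for the Kronecker product. For $x\in\R^3$ and $X\in\R^{3\times3}$, define $x^\times$ and $\psi(X)$ by $x^\times y=x\times y$ and $\psi(X)^\times=\frac12(X-X^\top)$. For $R\in\SO$,
\begin{equation}\label{ids}
Rx^\times R^\top=(Rx)^\times,\qquad \tr(Xx^\times)=-2x^\top\psi(X).
\end{equation}
A \emph{weight} is a symmetric positive definite $3$-by-$3$ matrix with distinct eigenvalues. For a weight $A$, let
\[
\phi_A(R)=\tfrac12\tr(A(I_3-R)),
\]
and let $\mathcal{Z}(A)$ consist of $I_3$ and the three half-turns $2uu^\top-I_3$, where $u$ is a unit eigenvector of $A$.

The identity of $\SO^m$ is denoted by $I$. For $Q\in\SO^m$ and $v\in\R^{3m}$, the equation $\dot Q=Qv^\times$ is read blockwise. Given a smooth $U:\SO^m\to\R$, define its gradient $g(Q)\in\R^{3m}$ and the matrix $K(Q)$ by requiring that
\begin{equation}\label{gK}
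\dot U=g^\top v,\qquad \dot g=Kv\qquad\text{whenever }\dot Q=Qv^\times .
\end{equation}
At a critical point $Q$, the matrix $K(Q)$ is the Hessian of $x\mapsto U(Q\exp(x^\times))$ at $0$, and so is symmetric. We call $U$ \emph{admissible} if
\begin{enumerate}
\item $U(I)=0$ and $U>0$ elsewhere;
\item the Hessian is non-singular at every critical point, and has a negative eigenvalue at every critical point except $I$.
\end{enumerate}
The critical points are then isolated, hence finite in number.

\subsection{Graph Theory}
The followers $\mathcal V=\{1,\ldots,N\}$ communicate over an undirected graph $\mathcal G$. The augmented graph $\mathcal G_0$ has one more vertex, the leader $0$, joined to the followers that receive the reference. For $i\in\mathcal V$, let $\mathcal N_i$ be the set of neighbors of $i$ in $\mathcal G_0$, which may contain $0$. The set $\Eo$ lists every edge of $\mathcal G_0$ once, as an ordered pair $(j,i)$ with a fixed arbitrary orientation.

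Define the symmetric matrix $H\in\R^{N\times N}$ by $(Hx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$, where $x_0=0$. Since
\[
x^\top Hx=\sum_{(j,i)\in\Eo}(x_i-x_j)^2,
\]
$H$ is positive definite whenever $\mathcal G_0$ is connected.

\section{Problem formulation}\label{secprob}

Follower $i$ has attitude $R_i\in\SO$, angular velocity $\omega_i$, inertia $J_i=J_i^\top>0$ and control torque $\tau_i$, with
\begin{equation}\label{body}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{equation}
The reference is any fixed solution, for $t\ge0$, of
\begin{equation}\label{leader}
\dot R_0=R_0\omega_0^\times,\qquad\dot\omega_0=\sigma_0,\qquad\dot\sigma_0=P\sigma_0 .
\end{equation}
Each eigenvalue of $P\in\R^{3\times3}$ either has negative real part or is non-zero, imaginary and simple. Thus $\sigma_0$ is bounded. So is $\omega_0$, because $\omega_0-P^{-1}\sigma_0$ is constant.

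\begin{assumption}\label{tree}
The graph $\mathcal G_0$ is connected and has $N$ edges, \emph{i.e.}, it is a tree.
\end{assumption}

\begin{remark}\label{retree}
Assumption 1 of \cite{LFT} asks that $\mathcal G$ be acyclic and $\mathcal G_0$ connected. The equality $|\Eo|=N$ is stated there as a consequence, and the state space of \cite[Theorem 1]{LFT} is built on it. In fact, it also requires that no component of $\mathcal G$ contain two neighbors of the leader. We include it in the hypothesis because the theorem is false without it, as Appendix \ref{appD} shows.
\end{remark}

\begin{problem}\label{prob}
Under Assumption \ref{tree}, find distributed torques that synchronize the bodies \eqref{body} to the reference \eqref{leader} with almost global asymptotic stability.
\end{problem}

\section{Useful Lemmas}\label{seclem}

The first lemma is well known, see \cite{Kod,MT}. We include its short proof.

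\begin{lemma}\label{lepot}
For every weight $A$, the function $\phi_A$ is admissible, its gradient is $\psi(AR)$, and its critical set is $\mathcal Z(A)$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The second lemma concerns the system
\begin{equation}\label{mech}
\begin{aligned}
\dot Q&=Qv^\times,\\
M\dot v&=-g(Q)-D(t,Q,v)v+B(t)s,\\
\dot s&=Fs
\end{aligned}
\end{equation}
on $\SO^m\times\R^{3m}\times\R^{\ell}$, for $t\ge0$. The matrices $M$ and $F$ are constant, $D$ and $B$ are smooth, and $D$ need not be symmetric.

\begin{lemma}\label{lemech}
Let $g$ be the gradient of an admissible function $U$. Let $M=M^\top>0$, let $F$ be Hurwitz, and let $B$ be bounded. Suppose that
\begin{enumerate}
\item[(a)] there is $\mu>0$ such that $x^\top D(t,Q,v)x\ge\mu\|x\|^2$ for all $x,t,Q,v$;
\item[(b)] for $v$ in any bounded set, $D$ is bounded and Lipschitz in $(Q,v)$, uniformly in $t$.
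\end{enumerate}
Then every solution of \eqref{mech} converges to an equilibrium $(Q^*,0,0)$ with $g(Q^*)=0$. The equilibria with $Q^*\ne I$ are unstable, and $(I,0,0)$ is almost globally asymptotically stable.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{Observer-based Synchronization to a Time-varying Reference}\label{secmain}

This section recalls the solution of Problem \ref{prob} designed in \cite{LFT} and states its properties. The gains $k_R,k_\omega,k_\sigma,k_{\bar R},k_{\bar\omega}$ are arbitrary positive numbers. The matrices $A_{ij}=A_{ji}$, one for each edge of $\mathcal G_0$, and $\bar A_i$, one for each follower, are arbitrary weights.

\subsection{Distributed observer}
With the convention $(\hat R_0,\hat\omega_0,\hat\sigma_0)=(R_0,\omega_0,\sigma_0)$, the observer \cite[(7)]{LFT} of follower $i$ reads
\begin{equation}\label{obs}
\begin{aligned}
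\dot{\hat R}_i&=\hat R_i\hat\omega_i^\times,\\
\dot{\hat\omega}_i&=\hat\sigma_i-k_R\sum_{j\in\mathcal N_i}\hat R_j^\top\psi(A_{ij}\hat R_i\hat R_j^\top)\\
&\qquad-k_\omega\sum_{j\in\mathcal N_i}(\hat\omega_i-\hat\omega_j),\\
\dot{\hat\sigma}_i&=P\hat\sigma_i-k_\sigma\sum_{j\in\mathcal N_i}(\hat\sigma_i-\hat\sigma_j).
\end{aligned}
\end{equation}
The estimation errors are $\tilde R_{ij}=\hat R_i\hat R_j^\top$ for $(j,i)\in\Eo$, and $\tilde\omega_i=\hat\omega_i-\omega_0$, $\tilde\sigma_i=\hat\sigma_i-\sigma_0$ for $i\in\mathcal V$.

\subsection{Distributed control}
The tracking errors are $\bar R_i=\hat R_i^\top R_i$ and $\bar\omega_i=\omega_i-\nu_i$, where $\nu_i=\bar R_i^\top\hat\omega_i$. One has $\dot{\bar R}_i=\bar R_i\bar\omega_i^\times$, hence $\dot\nu_i=\nu_i^\times\bar\omega_i+\bar R_i^\top\dot{\hat\omega}_i$. Inserting $\omega_i=\bar\omega_i+\nu_i$ in \eqref{body} gives
\begin{equation}\label{open}
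J_i\dot{\bar\omega}_i=\Sigma_i\bar\omega_i+\Gamma_i+\tau_i,
\end{equation}
where
\begin{align*}
\Sigma_i&=(J_i\bar\omega_i)^\times+(J_i\nu_i)^\times-\nu_i^\times J_i-J_i\nu_i^\times=-\Sigma_i^\top,\\
\Gamma_i&=-\nu_i\times J_i\nu_i-J_i\bar R_i^\top\dot{\hat\omega}_i .
\end{align*}
For $\kappa\in\{0,1\}$, consider the torque
\begin{equation}\label{torque}
\tau_i=-\kappa\Sigma_i\bar\omega_i-\Gamma_i-k_{\bar R}\psi(\bar A_i\bar R_i)-k_{\bar\omega}\bar\omega_i .
\end{equation}
The case $\kappa=1$ is the torque of \cite[Theorem 1]{LFT}. The case $\kappa=0$ is the uncompensated torque \cite[(20)]{LFT}.

\begin{remark}\label{resign}
The terms $(J_i\nu_i)^\times$ and $\nu_i\times J_i\nu_i$ are printed with the opposite signs in \cite[(15)--(16)]{LFT}. The signs above are those for which \eqref{open}, which is \cite[(17)]{LFT}, holds. With them, $\kappa=1$ yields exactly the error systems \cite[(13), (19)]{LFT} to which the original theorem refers.
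\end{remark}

\subsection{Stability analysis}
Let $\chi=(\tilde R,\tilde\omega,\tilde\sigma,\bar R,\bar\omega)$ collect all the errors. Let $\mathcal C$ be the finite set on which $\tilde\omega=\tilde\sigma=\bar\omega=0$, every $\tilde R_{ij}$ lies in $\mathcal Z(A_{ij})$, and every $\bar R_i$ lies in $\mathcal Z(\bar A_i)$. Let $\mathcal C^d$ consist of the point of $\mathcal C$ at which all these rotations equal $I_3$, and put $\mathcal C^u=\mathcal C\setminus\mathcal C^d$.

\begin{theorem}\label{main}
Let Assumption \ref{tree} hold. For the bodies \eqref{body}, the reference \eqref{leader}, the observer \eqref{obs} and the torque \eqref{torque}, with any positive gains, any weights and $\kappa\in\{0,1\}$:
\begin{enumerate}
\item Every error trajectory $\chi(t)$ converges to one of the equilibria in $\mathcal C=\mathcal C^d\cup\mathcal C^u$.
\item Each point of $\mathcal C^u$ is unstable, and $\mathcal C^d$ is almost globally asymptotically stable.
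\item From almost every initial state, $R_i(t)R_0(t)^\top\to I_3$ and $\omega_i(t)-\omega_0(t)\to0$ for all $i\in\mathcal V$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{remark}\label{remixed}
The undesired set printed in \cite{LFT} requires a half-turn both among the $\tilde R_{ij}$ and among the $\bar R_i$. Points of $\mathcal C$ with half-turns in only one of the two families are equilibria too, so the first item needs them. Our $\mathcal C^u$ contains the printed set and these additional points.
\end{remark}

\section{Conclusion}\label{seccon}

Over a tree, the observer and the controller of \cite{LFT} form one damped mechanical system with an admissible potential. The motion of the leader enters only through a skew-symmetric matrix and the direction of a decaying force. The proof never needs the error dynamics to be autonomous, and for this reason cancelling $\Sigma_i\bar\omega_i$ is unnecessary. Acyclicity serves only to make the edge rotations independent coordinates, in which the critical points and Hessians of the potential can be read off.

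\appendices

\section{Proof of Lemma \ref{lepot}}\label{appA}

One has $\phi_A(R)=\frac14\tr((I_3-R)^\top A(I_3-R))$, which is positive unless $R=I_3$. By \eqref{ids}, the gradient is $\psi(AR)$. Hence $R$ is critical exactly when $S=AR$ is symmetric, as is the case on $\mathcal Z(A)$.

Conversely, if $S$ is symmetric, then $S^2=SS^\top=A^2$. So $S$ commutes with $A^2$, whose eigenvalues are distinct. In an orthonormal basis in which $A=\diag(a_1,a_2,a_3)$, the matrices $S$ and $R=A^{-1}S$ are therefore diagonal. This means that $R\in\mathcal Z(A)$.

Since $(x^\times)^2=xx^\top-\|x\|^2I_3$, the Hessian at a critical point is $\frac12(\tr(S)I_3-S)$. It is positive definite at $R=I_3$. At $R=\diag(1,-1,-1)$, it equals
\[
\tfrac12\diag(-a_2-a_3,\ a_1-a_3,\ a_1-a_2),
\]
which is non-singular and has a negative entry. The other two half-turns follow by permuting the indices.

\section{Proof of Lemma \ref{lemech}}\label{appB}

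\emph{Step 1: Boundedness and stability.}
By (a), the energy $E=U+\frac12v^\top Mv$ satisfies
\[
\dot E=-v^\top Dv+v^\top Bs\le\|Bs\|^2/(4\mu).
\]
Since $s$ decays exponentially and $B$ is bounded,
\begin{equation}\label{energy}
E(t)\le E(t_0)+c\|s(t_0)\|^2,\qquad t\ge t_0,
\end{equation}
with $c$ independent of $t_0$ and of the solution. The function $E\ge0$ has compact sublevel sets and vanishes only at $(I,0)$. Hence all solutions are bounded and exist for all $t\ge t_0$, and $(I,0,0)$ is stable.

\emph{Step 2: The inequality.}
Let a curve $z=(p,w)$ satisfy
\begin{equation}\label{lin}
\dot p=\mathbf Kw+e_1,\qquad M\dot w=-p-\mathbf Dw+e_2,
\end{equation}
where $\mathbf D(t)$ obeys the bound in (a) and $\|\mathbf D(t)\|,\|M\mathbf K(t)\|\le b$. Put
\[
\epsilon=\frac{2\mu}{(1+b)^2},\qquad \Theta=\tfrac12w^\top Mw+\epsilon p^\top Mw .
\]
If $e=(e_1,e_2)$ vanishes, then $|p^\top\mathbf Dw|\le\frac12\|p\|^2+\frac12b^2\|w\|^2$ gives
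\begin{align*}
p^\top w+\dot\Theta
&=-w^\top\mathbf Dw+\epsilon\big(w^\top M\mathbf Kw-\|p\|^2-p^\top\mathbf Dw\big)\\
&\le-\big(\mu-\epsilon b-\tfrac12\epsilon b^2\big)\|w\|^2-\tfrac\epsilon2\|p\|^2\\
&=-\tfrac\epsilon2\|z\|^2 .
\end{align*}
A general $e$ adds the terms $\epsilon w^\top Me_1+(w+\epsilon p)^\top e_2$. Therefore
\begin{equation}\label{key}
p^\top w+\dot\Theta\le-\tfrac\epsilon2\|z\|^2+C\|z\|\|e\|,
\end{equation}
where $C$ depends only on $M$ and $\epsilon$.

\emph{Step 3: One solution.}
Along a solution of \eqref{mech}, the curve $z=(g(Q),v)$ satisfies \eqref{lin} with $\mathbf K=K(Q)$, $\mathbf D=D(t,Q,v)$ and $e=(0,Bs)$. A bound $b$ exists by Step 1 and (b). By \eqref{gK}, the left side of \eqref{key} is the derivative of the bounded function $U+\Theta$. Since $z$ is bounded and $\|e\|$ is integrable, integrating \eqref{key} shows that $\|z\|^2$ is integrable.

By \eqref{lin}, $\dot z$ is bounded as well. Barbalat's lemma (a uniformly continuous integrable function on a half-line tends to zero) now gives $z\to0$. By compactness, $Q(t)$ approaches the finite critical set. By continuity, it converges to one point of that set.

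\emph{Step 4: Two solutions.}
Let $Q^*\neq I$ be a critical point and put $K_*=K(Q^*)$. Since $K_*$ is invertible, $g$ maps an open neighborhood $\mathcal O$ of $Q^*$ diffeomorphically onto an open ball about $0$, of radius $2r_0$ say. We use $(g,v,s)$ as coordinates over $\mathcal O$. For $0<r\le r_0$, the set
\[
\Omega_r=\{(Q,v,s)\mid Q\in\mathcal O,\ \|g(Q)\|\le r,\ \|v\|\le r\}
\]
is a closed neighborhood of $(Q^*,0,0)$. Fix $b$ that bounds $\|MK_*\|$, and bounds $\|D\|$ on $\Omega_{r_0}$ for all $t$. This fixes $\epsilon$ and $C$.

Take two solutions $(Q,v,s)$ and $(Q',v',s)$, with the same $s$, that stay in $\Omega_r$ for all $t\ge T$. The forcing $Bs$ cancels in their difference
\[
p=g(Q)-g(Q'),\qquad w=v-v'.
\]
Thus $z=(p,w)$ satisfies \eqref{lin} with $\mathbf K=K_*$, $\mathbf D=D(t,Q,v)$ and
\begin{align*}
e_1&=(K(Q)-K_*)w+(K(Q)-K(Q'))v',\\
e_2&=(D(t,Q',v')-D(t,Q,v))v'.
\end{align*}
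On $\Omega_{r_0}$, both $K$ and $D$ are Lipschitz in the coordinates $(g,v)$, uniformly in $t$. Since $\|g(Q)\|,\|v'\|\le r$, it follows that $\|e\|\le C'r\|z\|$, with $C'$ independent of $r$, $T$ and the two solutions.

Let $W=\frac12p^\top K_*^{-1}p+\Theta$. By the symmetry of $K_*$ and \eqref{key},
\begin{align*}
\dot W&=p^\top w+\dot\Theta+p^\top K_*^{-1}e_1\\
&\le\big(-\tfrac\epsilon2+(C+\|K_*^{-1}\|)C'r\big)\|z\|^2 .
\end{align*}
Fix $r$ so small that the bracket is negative. Then $W$ is non-increasing on $[T,\infty)$. It also tends to $0$, by Step 3 applied to each of the two solutions. Hence
\begin{equation}\label{cone}
W(T)\ge0 .
\end{equation}

\emph{Step 5: Measure zero and instability.}
Let $Z_T$ be the set of states at time $T$ whose solutions stay in $\Omega_r$ for all $t\ge T$. By continuous dependence on the initial state, $Z_T$ is closed, hence measurable. Let $\xi$ be an eigenvector of $K_*$ for a negative eigenvalue. If the coordinates of two points of $Z_T$ differ by $(\lambda\xi,0,0)$, then their solutions have the same $s$, and \eqref{cone} reads
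\[
\tfrac12\lambda^2\,\xi^\top K_*^{-1}\xi\ge0 .
\]
This forces $\lambda=0$. So $Z_T$ meets each line parallel to $(\xi,0,0)$ at most once, and it is a null set by Fubini's theorem.

In particular, $Z_{t_0}$ contains no neighborhood of $(Q^*,0,0)$. Some solutions starting arbitrarily close to this equilibrium therefore leave $\Omega_r$, and the equilibrium is unstable.

Finally, a solution that converges to $(Q^*,0,0)$ lies in $Z_T$ at some integer time $T\ge t_0$. The flow from $t_0$ to $T$ is a diffeomorphism onto an open set, so the preimage of $Z_T$ is null. The union of these preimages over all such $T$, and over the finitely many $Q^*\ne I$, is null. By Step 3, every other initial state is attracted to $(I,0,0)$.

\section{Proof of Theorem \ref{main}}\label{appC}

We put the closed loop in the form \eqref{mech} with $m=2N$. Set $s=\tilde\sigma$ and, for $i\in\mathcal V$,
\begin{align*}
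Q_i&=\hat R_iR_0^\top,& v_i&=R_0\tilde\omega_i,\\
Q_{N+i}&=\bar R_i,& v_{N+i}&=\bar\omega_i,
\end{align*}
with the convention $Q_0=I_3$. Then $\dot Q=Qv^\times$ by \eqref{ids}, and $\hat R_i\hat R_j^\top=Q_iQ_j^\top$. Define
\[
U(Q)=k_R\sum_{(j,i)\in\Eo}\phi_{A_{ij}}(Q_iQ_j^\top)+k_{\bar R}\sum_{i\in\mathcal V}\phi_{\bar A_i}(Q_{N+i}).
\]

\emph{The dynamics.}
Since $\phi_A(R^\top)=\phi_A(R)$, the orientation of the edges does not affect $U$. Since $Q_ix^\times Q_j^\top=Q_iQ_j^\top(Q_jx)^\times$, Lemma \ref{lepot} gives the blocks of its gradient:
\begin{align*}
g_i&=k_R\sum_{j\in\mathcal N_i}Q_j^\top\psi(A_{ij}Q_iQ_j^\top),\\
g_{N+i}&=k_{\bar R}\psi(\bar A_i\bar R_i).
\end{align*}
Now use $\dot v_i=(R_0\omega_0)^\times v_i+R_0\dot{\tilde\omega}_i$ and $R_0\hat R_j^\top=Q_j^\top$. Equations \eqref{obs}--\eqref{torque} become \eqref{mech} with $D=\diag(D_1,D_2)$ and
\begin{align*}
M&=\diag(I_{3N},J_1,\ldots,J_N),\\
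D_1&=k_\omega H\otimes I_3-I_N\otimes(R_0\omega_0)^\times,\\
D_2&=k_{\bar\omega}I_{3N}-(1-\kappa)\diag(\Sigma_1,\ldots,\Sigma_N),\\
Bs&=((I_N\otimes R_0)s,\,0),\\
F&=I_N\otimes P-k_\sigma H\otimes I_3 .
\end{align*}
The matrix $B$ is bounded. The symmetric part of $D$ is the constant positive definite matrix $\diag(k_\omega H\otimes I_3,k_{\bar\omega}I_{3N})$, which gives (a). Since $\nu_i=Q_{N+i}^\top(\omega_0+R_0^\top v_i)$, the entries of $D$ are polynomials in $(Q,v)$ whose coefficients are smooth bounded functions of $t$, which gives (b). Each eigenvalue of $F$ has the form $\alpha-k_\sigma h$, where $\alpha$ is an eigenvalue of $P$ and $h>0$ is an eigenvalue of $H$. So $F$ is Hurwitz for every $k_\sigma>0$.

\emph{The potential.}
Because $\mathcal G_0$ is a tree, the map
\[
(Q_1,\ldots,Q_N)\longmapsto\tilde R=(Q_iQ_j^\top)_{(j,i)\in\Eo}
\]
is a diffeomorphism of $\SO^N$ that fixes $I$. Its inverse recovers $Q_i$ by multiplying the edge rotations, or their transposes, along the unique path from $0$ to $i$.

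In the variables $(\tilde R,\bar R)$, the function $U$ is a positive combination of $2N$ functions $\phi_A$, each with its own independent argument. Its critical set is thus the product of the sets $\mathcal Z(A)$, and its Hessians at critical points are block diagonal. A change of variables alters these Hessians only by congruence. Hence $U$ is admissible by Lemma \ref{lepot}, and the points $(Q^*,0,0)$ with $g(Q^*)=0$ correspond exactly to $\mathcal C$.

\emph{Conclusion.}
At each time, the physical state $(\hat R_i,\hat\omega_i,\hat\sigma_i,R_i,\omega_i)_{i\in\mathcal V}$, the error $\chi$ and the triple $(Q,v,s)$ are related by diffeomorphisms, which preserve null sets. The passage from $(Q,v,s)$ to $\chi$ is time-independent on the rotations and norm-preserving on the vectors. It therefore also preserves convergence to these equilibria, their stability and their instability. Lemma \ref{lemech} now gives the first two items.

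For the third item, $(Q,v)\to(I,0)$ and the boundedness of $\omega_0$ imply
\begin{align*}
R_iR_0^\top&=Q_i\,(R_0Q_{N+i}R_0^\top)\to I_3,\\
\omega_i-\omega_0&=v_{N+i}+Q_{N+i}^\top R_0^\top v_i+(Q_{N+i}^\top-I_3)\omega_0\to0 .
\end{align*}

\section{The example for Remark \ref{retree}}\label{appD}

This appendix is not used in the proof of Theorem \ref{main}. It adapts the known obstruction caused by non-contractible loops \cite{Mark}.

Let $\mathcal G$ be a path of nine followers, numbered in order, with both ends joined to the leader. Then $\mathcal G$ is acyclic and $\mathcal G_0$ is a cycle of length ten. Take every $A_{ij}$ equal to $A=\diag(1,2,3)$. The form \eqref{mech} of the closed loop and the bound \eqref{energy} still hold, since they need only that $\mathcal G_0$ be connected.

Consider the state in which $Q_i$ is the rotation by $i\pi/5$ about the third axis for $i=1,\ldots,9$, every $\bar R_i$ equals $I_3$, and $v$ and $s$ vanish. Its energy is $30k_R\sin^2(\pi/10)<3k_R$. By \eqref{energy}, all solutions that start near this state satisfy $U<3k_R$ forever. On the other hand, an edge carrying a half-turn about a unit vector $u$ contributes $k_R(6-u^\top Au)\ge3k_R$ to $U$.

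Along these solutions, consecutive points of $Q_0,Q_1,\ldots,Q_9,Q_0$ thus never differ by a half-turn. They are joined by unique shortest geodesics, which vary continuously. The resulting loop stays homotopic to a full turn about the third axis, so it is not contractible in $\SO$. Hence $Q_1,\ldots,Q_9$ are never all close to $I_3$.

Each $\bar R_i$ does stay close to $I_3$, because $k_{\bar R}\phi_{\bar A_i}(\bar R_i)+\frac12\bar\omega_i^\top J_i\bar\omega_i$ is non-increasing. Therefore the matrices $R_iR_0^\top=Q_i(R_0\bar R_iR_0^\top)$ cannot all converge to $I_3$. Synchronization fails on a non-empty open set of initial states.

\end{document}
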